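# EXACT MINIMAX EFFICIENCY OF AN AVERAGED KIEFER–WOLFOWITZ PROCEDURE IN EVERY SUFFICIENTLY LARGE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimizer of a strongly convex function on $\mathbb R^d$ with bounded Hessian is estimated from $n$ sequentially chosen function values with Gaussian errors. Smoothness of order $p\in(2,3]$ is prescribed by a mean square bound on the Taylor remainder at the minimizer or, for $p=3$, by a Hilbert–Schmidt bound on the third derivative. For each fixed dimension $d\ge d_0(p)$ we determine the asymptotic minimax mean squared error over all sequential procedures exactly. It is attained by averaging a Kiefer–Wolfowitz process with spherical directions and a single span depending on $n$. In the same dimensions, no procedure whose design is independent of $n$ attains it. The threshold $d_0(p)$ is not computed. For every $d\ge2$ the averaged procedure has efficiency at least $(1-1/d)^{2-2/p}$.

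**Key words.** stochastic approximation, Kiefer–Wolfowitz procedure, averaging, exact minimax constant, sequential design, information inequality

**AMS subject classifications.** Primary, 62L20; Secondary, 62C20, 62L05, 90C56

## 1. Introduction

The minimizer $\vartheta$ of a function $f:\mathbb R^d\to\mathbb R$, observable only with error, can be approached by the Kiefer–Wolfowitz recursion [9]

$$X_{i+1}=X_i-aY_i,\tag{1.1}$$

in which $Y_i$ is a difference estimate of $\nabla f(X_i)$. For functions of smoothness $p$, the best mean squared error obtainable from $n$ observations has order $n^{-(1-1/p)}$ (Fabian [6], Chen [3], Polyak and Tsybakov [15]).

When noisy gradients are available, averaging the iterates also gives the best constant (Polyak and Juditsky [14]). Dippon and Renz [4] carried averaging over to (1.1) and found that the bias prevents a similar conclusion. At a fixed $f$, averaging need not minimize the asymptotic mean squared error (AMSE), and suitable gradient estimates make the AMSE arbitrarily small. They asked which combination of algorithm and gradient estimate is best in the worst case over a smoothness class [4, section 5]. Their question is phrased for error probabilities on the line. We study it in $\mathbb R^d$ for mean squared error, the criterion of their other comparisons.

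We consider Gaussian errors and two types of classes of strongly convex functions with $2<p\le3$, defined in section 3. For each fixed $d\ge d_0(p)$ we prove (Theorem 3.2) that

$$\inf_{\text{procedures}}\ \sup_f\ E|\widehat\vartheta-\vartheta|^2\ \sim\ \frac{p\,\beta^{2/p}}{\lambda^2}\left(\frac{d^2\sigma^2}{(p-1)\,n}\right)^{1-\frac1p}\qquad(n\to\infty).\tag{1.2}$$

Here $\sigma^2$ is the error variance, $\lambda$ is the lower bound on the Hessian, and $\beta$ is an explicit multiple of the smoothness constant. The infimum is over all randomized sequential designs and all estimators. It is attained asymptotically by averaging (1.1), with central differences in uniformly distributed directions. The span must be matched to $n$: a design that does not depend on $n$ loses a factor bounded away from one, uniformly in $d\ge d_0(p)$ (Theorem 4.1).

The earlier lower bounds that we know of leave at least a constant factor undetermined. The dependence on $d$ was studied by Akhavan et al. [1]. Its order was determined by Yu et al. [19] for Hessians that are Lipschitz in Frobenius norm, and by Zhang et al. [20] and Loginov et al. [12] for general Hölder classes. For estimating a derivative on the line, Lam, Li, and Zhang [11] showed that central differences are minimax among linear estimators with fixed design.

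Equality in (1.2) is not what the theory of estimation at a point suggests. There the best linear estimator is within a factor $1.25$ of minimax (Donoho [5]), but it can typically be strictly improved (Sacks and Strawderman [16]). Exact linear minimaxity, as in Pinsker's theorem [13], usually comes from a number of effective parameters tending to infinity. In (1.2) the dimension is fixed, and the squared bias makes up the fraction $1/p$ of the risk.

The explanation lies in the choice of design. A nonlinear improvement needs information on the direction of the bias, and the optimal design supplies none. Other designs do supply it, at a price in variance. We construct a prior with many nested scales under which this price is at least the gain, for every sequential design and up to an arbitrarily small remainder (Lemma 7.1).

The proof combines the van Trees method [8] on a sphere with a finite difference of likelihoods, in the tradition of Chapman and Robbins [2]. Linear functions with a radial cutoff, from which our prior is built, also occur in [20].

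## 2. Notations

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $x^*$ for the transpose, and $Hf$ for the Hessian. The sum of squares of all $d^3$ third partial derivatives is $|D^3f|^2$. The random vector $Z$ is uniform on the unit sphere, and $f_h(x)$ is the mean of $f$ over the ball of radius $h$ about $x$.

A *procedure* observes $y_i=f(x_i)+\sigma\xi_i$, $i=1,\dots,n$, where the $\xi_i$ are independent standard normal variables. Each $x_i\in\mathbb R^d$ is a measurable function of $y_1,\dots,y_{i-1}$ and an independent random seed. The *data* consist of the seed and all $y_i$. The estimator $\widehat\vartheta$ is any measurable function of the data.

## 3. A Kiefer–Wolfowitz procedure with a spherical gradient estimate

Fix $0<\lambda<\Lambda$ and $L,\sigma>0$. We assume throughout:

**(A)** $f\in C^2(\mathbb R^d)$, all eigenvalues of $Hf(x)$ lie in $[\lambda,\Lambda]$ for all $x$, and $|\vartheta|\le1$.

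Put $R(x)=f(\vartheta+x)-f(\vartheta)-\frac12\langle x,Hf(\vartheta)x\rangle$. We consider two smoothness conditions.

**(B1)** $2<p\le3$ and $E\,R(rZ)^2\le L^2r^{2p}$ for all $r>0$. In this case $\beta:=L\sqrt d$.

**(B2)** $p=3$, $Hf$ is Lipschitz, and $|D^3f|\le L$ almost everywhere. In this case $\beta:=L/\sqrt{12(d+2)}$.

Condition (B1) concerns only the expansion at $\vartheta$. It is a mean square version of the remainder condition of Sacks and Ylvisaker [17]. Let $\mathcal F$ be the class defined by (A) and one of (B1), (B2). Put

$$h=\left(\frac{d^2\sigma^2}{(p-1)\beta^2n}\right)^{\frac1{2p}},\qquad \mathcal E_n=\beta^2h^{2p-2}+\frac{d^2\sigma^2}{nh^2}=p\beta^2h^{2p-2}.\tag{3.1}$$

Run (1.1) from $X_1=0$ for $m=\lfloor n/2\rfloor$ steps, with $a=(\ln n)^3/n$ and the random direction estimate (compare [7], [10])

$$Y_i=\frac d{2h}\Big([f(X_i+hZ_i)+\sigma\xi_{2i-1}]-[f(X_i-hZ_i)+\sigma\xi_{2i}]\Big)Z_i.\tag{3.2}$$

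The $Z_i$ are independent copies of $Z$. Let $\overline X$ be the arithmetic mean of $X_i$ over $m_0<i\le m$, where $m_0=\lfloor n/\ln n\rfloor$. Neither $\lambda$ nor $\Lambda$ is used.

**PROPOSITION 3.1.** *For each $d\ge2$, as $n\to\infty$,*

(a) $\displaystyle\sup_{f\in\mathcal F}E|\nabla f(\overline X)|^2\le(1+o(1))\,\mathcal E_n$,

(b) $\displaystyle\inf_{\text{procedures}}\ \sup_{f\in\mathcal F}\lambda^2E|\widehat\vartheta-\vartheta|^2\ge\big((1-1/d)^{2-2/p}-o(1)\big)\,\mathcal E_n$.

The two bounds are comparable because, under (A),

$$\lambda^2|x-\vartheta|^2\le2\lambda\big(f(x)-f(\vartheta)\big)\le|\nabla f(x)|^2.\tag{3.3}$$

Our main result is that the gap between them disappears altogether from some dimension on.

**THEOREM 3.2.** *There is a number $d_0$, depending only on $p$, such that for each fixed $d\ge d_0$,*

$$\lim_{n\to\infty}\ \mathcal E_n^{-1}\inf_{\text{procedures}}\ \sup_{f\in\mathcal F}\lambda^2E|\widehat\vartheta-\vartheta|^2=1.$$

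*The same holds for the other two losses in (3.3). In all three cases $\overline X$ is asymptotically minimax.*

**REMARK 3.3.** Under (B2),

$$\mathcal E_n=\left(\frac{9L^2d^4\sigma^4}{16(d+2)}\right)^{1/3}n^{-2/3}.$$

The proof of Proposition 3.1(a) needs only independent centered errors with variances at most $\sigma^2$ and bounded fourth moments. Hence the constant is unchanged if the supremum also runs over such a family of error laws containing the normal law.

## 4. Procedures that do not know the number of observations

Call a procedure *horizon-free* if it consists of one infinite design $x_1,x_2,\dots$ and estimators $\widehat\vartheta_n$ based on the first $n$ observations. This covers recursions with decreasing spans and arbitrary weighted means, including those of [4]. It also covers spans chosen from the data.

**THEOREM 4.1.** *There is $\varepsilon_*>0$, depending only on $p$, such that for each $d\ge d_0$ and every horizon-free procedure,*

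$$\limsup_{n\to\infty}\ \mathcal E_n^{-1}\sup_{f\in\mathcal F}\lambda^2E|\widehat\vartheta_n-\vartheta|^2\ge1+\varepsilon_*.$$

This differs from the Robbins–Monro setting, where a single averaged trajectory is asymptotically efficient.

## 5. Comparison with other procedures and further comments

Theorem 3.2 gives an absolute scale for the limit laws in [4, Theorems 3.2 and 4.2]. Take $p=3$ and $Hf(\vartheta)=\lambda I$. Consider coordinate central differences, and Spall's simultaneous perturbations [18] with entries $\pm1$. With spans $ci^{-1/6}$ and the best power weights, which are constant, the second moment of either limit law is

$$\lambda^{-2}\left(\tfrac94c^4|\mathbf b|^2+\tfrac38d\sigma^2c^{-2}\right),$$

where $\mathbf b$ is the bias vector given in [4].

By the Cauchy–Schwarz inequality, the maximum of $|\mathbf b|^2$ subject to $|D^3f(\vartheta)|\le L$ is $L^2/36$ for the first method and $(3d-2)L^2/36$ for the second. Now minimize in $c$, and count $2d$ and $2$ observations per step, respectively. The ratios to the constant in (1.2) under (B2) are

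$$\left(\frac{81}{64}\cdot\frac{d+2}3\right)^{1/3}\qquad\text{and}\qquad\left(\frac{81}{64}\cdot\frac{(3d-2)(d+2)}{3d^2}\right)^{1/3}.$$

The factor $(81/64)^{1/3}\approx1.08$ is due to the decreasing span. The remaining factors are due to the directions.

Lemma 7.1(b) also restricts what an efficient design can look like. Under our priors, a nearly minimax procedure must place all but a small expected fraction of its observations at distance close to $h$ from $\vartheta$.

The proof gives a very large $d_0$, which we have not tried to compute. It uses $p>2$ in an essential way. We do not determine the exact constant for $d<d_0$, for $p>3$, or for the error probability criterion of [4].

## 6. Proofs

**Proof of Proposition 3.1(a).** Here constants may depend on $d$ and the class parameters, but not on $f$ or $n$. Put $A=Hf(\vartheta)$.

*First step: Bias.* The divergence theorem gives $\nabla f_h(x)=(d/h)E[f(x+hZ)Z]$. Thus $Y_i$ has conditional mean $\nabla f_h(X_i)$. We claim that

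$$|\nabla f_h(\vartheta)|\le\beta h^{p-1}.\tag{6.1}$$

Under (B1), apply the Cauchy–Schwarz inequality to $(d/h)E[R(hZ)\langle v,Z\rangle]$ for unit vectors $v$.

Under (B2), in every orthonormal basis,

$$\Big(\sum_jf_{1jj}\Big)^2\le\frac{d+2}3\Big(f_{111}^2+3\sum_{j>1}f_{1jj}^2\Big).$$

So $\Delta f$ has Lipschitz constant $L\sqrt{(d+2)/3}$. Moreover, $\frac{\partial}{\partial r}Ef(x+rZ)=\frac rd(\Delta f)_r(x)$. It follows that $f_h-f$ is the convolution of $\Delta f$ with a positive measure of mass $h^2/(2d+4)$. This proves (6.1).

*Second step: Linearization.* There is $\tau\in(0,1]$ with

$$|\nabla R(x)|\le C|x|^{1+\tau}.\tag{6.2}$$

Under (B2), take $\tau=1$. Under (B1), put $s=|\nabla R(x)|\le\Lambda|x|$. On the ball of radius $s/(2\Lambda)$ about $x$, one directional derivative of $R$ is at least $s/2$. The integral of $R^2$ over this ball is therefore at least $s^{d+4}/C$. By (B1) it is at most $C|x|^{d+2p}$. Hence $\tau=2(p-2)/(d+4)$ works.

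We have $Hf_h(\vartheta+x)-A=(d/h)E[Z\,\nabla R(x+hZ)^*]$. Its norm is at most $Ch^\tau$ for $|x|\le h$, and at most $\Lambda$ everywhere. Consequently

$$\nabla f_h(\vartheta+x)=\nabla f_h(\vartheta)+Ax+O(h^\tau|x|+|x|^2/h).\tag{6.3}$$

*Third step: Averaging.* Write $Y_i=\nabla f_h(X_i)+V_i+V_i'$, where $V_i=d\sigma(\xi_{2i-1}-\xi_{2i})Z_i/(2h)$. The $V_i'$ are martingale differences with $|V_i'|\le C(|X_i-\vartheta|+h)$.

By (6.1), the minimizer $\vartheta_h$ of $f_h$ lies within $\beta h^{p-1}/\lambda$ of $\vartheta$. For large $n$, the map $x\mapsto x-a\nabla f_h(x)$ is a contraction with factor $1-a\lambda$. For centered $V$ we have $E|x+V|^4\le|x|^4+8|x|^2E|V|^2+3E|V|^4$. Together with Young's inequality, this gives

$$E|X_{i+1}-\vartheta_h|^4\le(1-a\lambda)E|X_i-\vartheta_h|^4+Ca^3h^{-4}.$$

Since $am_0\sim(\ln n)^2$, we obtain for $i>m_0$

$$(E|X_i-\vartheta|^4)^{1/4}\le C\sqrt a/h\le C(\ln n)^{3/2}h^{p-1}.$$

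Now average over $m_0<i\le m$. The mean of the $Y_i$ equals $(X_{m_0+1}-X_{m+1})/(a(m-m_0))$, which is $o(h^{p-1})$ in $L^2$. So are the means of the $V_i'$ and, because $p>2$, of the remainders in (6.3). With (6.2), this yields

$$\nabla f(\overline X)=-\nabla f_h(\vartheta)-\overline V+o(h^{p-1})\quad\text{in }L^2.$$

Finally, $E\overline V=0$ and $E|\overline V|^2\sim d^2\sigma^2/(nh^2)$. Apply (6.1). ∎

**Proof of Theorem 3.2.** By (3.3) and Proposition 3.1(a), only the lower bound for the first loss remains. Put $B=1/(p-1)$. Take $\Phi$ from (7.3) in the appendix, and let

$$g(z)=\langle\Phi(|z|),z\rangle,\qquad\theta=\Phi(0).$$

*First step: A profile for (B1).* Let $\psi_0(r)=(1+B-Br^{p-1})_+$. It vanishes from $p^B\le2$ on, and $r\psi_0(r)$ has a unique, nondegenerate maximum $1$ at $r=1$.

Modify $\psi_0$ slightly near $0$ and near $p^B$ to obtain a smooth $\psi$ that is constant near $0$ and satisfies $\psi_0\le\psi\le1+B$ and (7.2). Then $|\psi(r)-\psi(0)|\le Br^{p-1}$ for all $r$. For $r\ge3$ this holds with $\frac23B$ in place of $B$.

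The sum in (7.3) is constant on $[0,3]$ and differs from that constant by at most $C\delta r^{p-1}$. Thus, for a small $\delta$ depending only on $p$,

$$|\Phi(r)-\theta|\le Br^{p-1}\qquad(r\ge0).\tag{6.4}$$

*Second step: A profile for (B2).* Consider $G(z)=\psi(|z|)\langle b,z\rangle$ with $|b|=1$. Choose an orthonormal basis with $z=re_1$ and $b=e_1\cos\varphi+e_2\sin\varphi$. Up to permutations, the nonzero third derivatives at $z$ are

$$G_{111}=(3\psi''+r\psi''')\cos\varphi,\qquad G_{1jj}=\psi''\cos\varphi\quad(j\ge2),\qquad G_{112}=\psi''\sin\varphi,$$

$$G_{222}=3(\psi'/r)\sin\varphi,\qquad G_{2jj}=(\psi'/r)\sin\varphi\quad(j\ge3).$$

Hence

$$|D^3G|^2=\big[(3\psi''+r\psi''')^2+3(d-1)\psi''^2\big]\cos^2\varphi+3\big[\psi''^2+(d+1)(\psi'/r)^2\big]\sin^2\varphi.\tag{6.5}$$

Start from $\psi_0(r)=(3-r^2)/2$ on $[0,1]$ and $\psi_0(r)=(3-r)_+^2/4$ for $r\ge1$. Smooth $\psi_0''$ by letting it increase strictly from $-1$ to $1/2$ on $[1,1+s]$ and decrease to $0$ on $[3-s,3]$. Restore its integral and first moment by adding $O(s)$ multiples of two fixed smooth bumps in $(2,3)$. Let $\psi$ have this second derivative, with $\psi(0)=3/2$ and $\psi'(0)=0$.

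Then $\psi=\psi_0$ outside $(1,3)$, and $\psi\to\psi_0$ in $C^1$ as $s\to0$. For small fixed $s$ we have $(r\psi)''<-1$ on $[1,1.2]$ and $|r\psi|<0.99$ on $[1.2,3]$. So (7.2) holds.

Furthermore, $|\psi''|\le1$ and $|\psi'|\le r$. On some interval $[0,1+s']$ with $s'>0$ we have $|3\psi''+r\psi'''|\le3$, since $\psi'''$ is nonnegative and small there. Beyond this interval, $\sup|\psi''|<1$. Therefore (6.5) is at most $3(d+2)$ for all large $d$.

The $k$th term of the sum in (7.3) contributes to $D^3g$ only on $3\cdot2^k<|z|<6\cdot2^k$. These shells are disjoint. By (6.5) and scaling, the contribution has norm at most $C\delta\sqrt d$. For a small absolute $\delta$ we conclude that

$$|D^3g|^2\le3(d+2).\tag{6.6}$$

*Third step: Embedding in $\mathcal F$.* Fix $d$, $K$, $\mu\in(\lambda,\Lambda)$, and $\eta\in(0,1)$. With $\gamma=\eta\beta/B$ put

$$f(x)=\tfrac\mu2|x|^2+\gamma h^pg(x/h).$$

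Uniformly over the support of the prior, $Hf=\mu I+O(h^{p-2})$. Also $\nabla f(0)=\gamma h^{p-1}\theta$. So (A) holds for large $n$, and

$$\mu\vartheta=-\gamma h^{p-1}(\theta+o(1)).$$

In case (B2), (6.6) gives $|D^3f|\le L$.

In case (B1), the function $g_0(z)=g(z)-\langle\theta,z\rangle$ is Lipschitz and vanishes on a fixed ball $|z|\le r_0$. Since $\vartheta/h\to0$, we have $R(hz)=\gamma h^pg_0(z+\vartheta/h)$ for large $n$. This vanishes for $|z|\le r_0/2$. For $r\ge r_0/2$, (6.4) gives

$$\big(E\,R(hrZ)^2\big)^{1/2}\le\gamma h^p\big(Br^p/\sqrt d+o(1)\big)\le L(hr)^p.$$

Thus in both cases $f\in\mathcal F$ for large $n$.

*Fourth step: Reduction.* Given a procedure, subtract $\mu|x_i|^2/2$ from each observation and divide by $\sigma$. This produces model (7.1) with $r_i=|x_i|/h$ and $v_i=\gamma h^{p-1}x_i/\sigma$.

Put $\widehat\theta=-\mu\widehat\vartheta/(\gamma h^{p-1})$. Since $\gamma^2h^{2p-2}=\eta^2\mathcal E_n/(B+B^2)$, we get, uniformly over procedures,

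$$\Big(\mathcal E_n^{-1}\sup_{f\in\mathcal F}\lambda^2E|\widehat\vartheta-\vartheta|^2\Big)^{1/2}\ge\frac{\eta\lambda}\mu\left(\frac{E|\widehat\theta-\theta|^2}{B+B^2}\right)^{1/2}-o(1).\tag{6.7}$$

The expectation on the right includes the prior. Apply Lemma 7.1(b) and let $n\to\infty$. Then let $K\to\infty$, $\eta\uparrow1$, and $\mu\downarrow\lambda$. The choices of $\psi,\chi,\delta$, and hence $d_0$, depend only on $p$. ∎

**Proof of Proposition 3.1(b).** Use $\Phi=\psi b$. Under (B1), keep the profile above.

Under (B2), let $r\psi(r)$ be the Euler spline that equals $(3r-r^3)/2$ on $[-1,1]$ and changes sign under translation by $2$. Then $|r\psi|\le1$ and $|3\psi''+r\psi'''|=3$ almost everywhere. From $(r^3\psi'')'=r^2(3\psi''+r\psi''')$ we get $|\psi''|\le1$ and $|\psi'|\le r$. So (6.6) holds for every $d\ge2$, and $Hg$ is bounded.

Repeat the last two steps of the preceding proof with $(1-1/d)^{1/p}h$ in place of $h$, and apply Lemma 7.1(a). ∎

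**Proof of Theorem 4.1.** Suppose the upper limit is at most $1+\varepsilon$. Take $\eta\lambda/\mu$ close to $1$, take $K$ with $\varepsilon_K\le\min\{\varepsilon,8/d\}$, and take a large even $n$. Apply (6.7) to both $\widehat\vartheta_n$ and $\widehat\vartheta_{n/2}$, using the prior built for $n$. The resulting estimators of $\theta$ have risks at most

$$(1+2\varepsilon)(B+B^2)\qquad\text{and}\qquad(1+2\varepsilon)2^{1-1/p}(B+B^2).$$

The first bound and Lemma 7.1(b) give $E\Omega\le20\varepsilon$.

For the second estimator, replace the last $n/2$ design pairs by $(1,0)$. This does not increase $\Omega$. Lemma 7.1(c), divided by $B+B^2$, now gives

$$(1+2\varepsilon)2^{1-1/p}\ge2-1/p-C\varepsilon^{\alpha_0}.$$

Since $2^s<1+s$ for $0<s<1$, this fails when $\varepsilon$ is below a positive number depending only on $p$. ∎

## 7. Appendix: An information inequality for sequential designs

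Let $2<p\le3$, and put

$$B=\frac1{p-1},\qquad\alpha_0=\frac{p-1}{2p}>\frac14,\qquad\varepsilon_k=4^{-pk}.$$

A *design* chooses pairs $(r_i,v_i)\in[0,\infty)\times\mathbb R^d$ sequentially, as in section 2, and observes

$$y_i=\langle\Phi(r_i),v_i\rangle+\xi_i,\qquad\text{subject to}\quad|v_i|^2\le\frac{d^2r_i^2}{Bn},\qquad i=1,\dots,n.\tag{7.1}$$

The quantity to be estimated is $\theta=\Phi(0)$.

Let $\psi$ be a smooth function such that, for some $c_0>0$,

$$\psi(0)=1+B,\quad\psi(1)=1,\quad\psi=0\text{ on }[3,\infty),\quad\omega(r):=1-r^2\psi(r)^2\ge c_0\min\{1,(r-1)^2\}.\tag{7.2}$$

We call $\Omega=n^{-1}\sum_i\omega(r_i)\in[0,1]$ the *waste* of the design.

Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,3]$ and to $0$ on $[6,\infty)$. Put $\chi_k(r)=\chi(2^{-k}r)$. For $\delta\in(0,1]$ put $\rho_j=\delta2^{(p-1)j}$.

Let $b,N_1,\dots,N_{K+1}$ be independent. The vector $b$ is uniform on the unit sphere, and $N_j$ has density proportional to $(1-|x|^2/\rho_j^2)_+^d$. With $N_0=0$, the prior is

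$$\Phi(r)=\psi(r)b+\sum_{k=0}^K\chi_k(r)(N_k-N_{k+1}).\tag{7.3}$$

**LEMMA 7.1.** (a) *Let $d\ge2$ and $\Phi=\psi b$, where instead of (7.2) we assume only that $\psi$ is continuous, $\psi(0)=1+B$, and $|r\psi(r)|\le1$. If (7.1) holds with $(d-1)^2$ in place of $d^2$, then every estimator satisfies $E|\widehat\theta-\theta|^2\ge B+B^2$.*

(b) *There is $d_0$, depending only on $p,\psi,\chi,\delta$, with the following property. If $d\ge d_0$ and $\varepsilon_K\le8/d$, then under (7.1)–(7.3), for every $n$, design, and estimator,*

$$E|\widehat\theta-\theta|^2\ge B+B^2+\tfrac14E\Omega-\varepsilon_K.$$

(c) *If, in the setting of* (b), *$v_i=0$ for $i>n/2$, then*

$$E|\widehat\theta-\theta|^2\ge2B+B^2-C(E\Omega+\varepsilon_K)^{\alpha_0}.$$

Here and below, constants $C$ depend only on $p,\psi,\chi,\delta$. In particular, they do not depend on $d$, $K$, $n$, or the design.

**Proof.** *First step: Scores.* Since $\theta$ is bounded, we may assume that $\widehat\theta$ is bounded. Write $x^b=\langle b,x\rangle$ and $\Pi=I-bb^*$. Put

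$$u=b-N_{K+1},\qquad e=\widehat\theta-u,\qquad T=e^b,$$

with $u=b$ in case (a). For $r\le3$ we have $\Phi(r)=u+(\psi(r)-1)b$. In particular,

$$|\widehat\theta-\theta|^2=|\Pi e|^2+(T-B)^2.\tag{7.4}$$

Let $\ell$ be the joint density of data and parameters. The reference measure is the product of the law of the seed, uniform measure for $b$, and Lebesgue measure for the other variables. Its formula defines $\ell$ for all $b\in\mathbb R^d$. In derivatives with respect to parameters, the data, and hence all $(r_i,v_i)$, are held fixed.

For $0\le k\le K$ let $\mathcal D_k=\nabla_b+\sum_{j>k}\nabla_{N_j}$. This derivative annihilates $u$ and maps $\Phi$ to $(\psi-\chi_k)I$. With $D_j=1-|N_j|^2/\rho_j^2$, the scores are

$$\Xi:=\nabla_b\ln\ell=\sum_i\xi_i\psi(r_i)v_i,\qquad\zeta_k:=\mathcal D_k\ln\ell=M_k-2d\sum_{j>k}\frac{N_j}{\rho_j^2D_j},$$

where $M_k=\sum_i\xi_i(\psi-\chi_k)(r_i)v_i$. Given the parameters, $\Xi$ and $M_k$ are martingale sums.

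By (7.2), $r^2(\psi-\chi_k)^2\le C4^k\omega$. So the bracket $V_k=\sum_i(\psi-\chi_k)^2(r_i)v_iv_i^*$ and the score $\Xi$ satisfy

$$\operatorname{tr}V_k\le Cd^24^k\Omega,\qquad E|\Xi|^2\le d^2(1-E\Omega)/B.\tag{7.5}$$

Put $W_j=(1+\sqrt d\,|N_j^b|/\rho_j)/D_j$ and $\Sigma_k=\sum_{j>k}W_j/\rho_j$. Then

$$|\zeta_k-M_k|\le2d\,\Sigma_k,\qquad|\zeta_k^b-M_k^b|\le2\sqrt d\,\Sigma_k.\tag{7.6}$$

The variable $D_j$ has the Beta$(d+1,d/2)$ law, and the direction of $N_j$ is uniform and independent of $D_j$. Hence, for integers $q\le d/2$,

$$E(W_j^q\mid b)\le C_q.\tag{7.7}$$

We shall also use $4^k\varepsilon_k=\varepsilon_k^{2\alpha_0}$ and $\rho_k=\delta\varepsilon_k^{-\alpha_0}$.

Let $F$ be a vector field that is smooth in the parameters. The divergence theorem on the sphere gives

$$E\big[\langle\Pi F,\mathcal D\ln\ell\rangle+\operatorname{tr}(\Pi\,\mathcal DF)-(d-1)F^b\ \big|\ \text{data}\big]=0\tag{7.8}$$

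for $\mathcal D=\nabla_b$. It also holds for $\mathcal D=\mathcal D_k$, by using $N_j-b$, $j>k$, as integration variables. Ordinary integration by parts gives

$$E\Big[\langle F,\zeta_k-\Xi\rangle+\sum_{j>k}\operatorname{div}_{N_j}F\ \Big|\ \text{data}\Big]=0.\tag{7.9}$$

There are no boundary terms, because the densities of the $N_j$ are $C^1$ with compact support.

*Second step: Parts (a) and (c).* Taking $F=e$ and $\mathcal D=\nabla_b$ in (7.8) yields

$$E\langle\Pi e,\Xi\rangle=(d-1)(1+ET).\tag{7.10}$$

In case (a), $E|\Xi|^2\le(d-1)^2/B$. Hence $E|\Pi e|^2\ge B(1+ET)^2\ge B+2B\,ET$, and (7.4) proves (a).

For (c), choose $k$ with $\varepsilon_{k+1}<\max\{E\Omega,\varepsilon_K\}\le\varepsilon_k$. By (7.5)–(7.7), $E|\zeta_k|^2\le d^2s^2$ with $s=C\varepsilon_k^{\alpha_0}$. Also $E|\Xi|^2\le d^2/(2B)$. Relations (7.9) and (7.8) give

$$E\langle e,\Xi-\zeta_k\rangle=d,\qquad E\langle\Pi e,\zeta_k\rangle=(d-1)ET.$$

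Thus $(E|e|^2)^{1/2}\ge((2B)^{-1/2}+s)^{-1}$ and $|ET|\le2s(E|e|^2)^{1/2}$. The risk equals $E|e|^2-2B\,ET+B^2$, and (c) follows.

*Third step: Reduction of (b) to the direction $b$.* Put $\kappa=B/d$. Use $|\Pi e|^2\ge2\kappa\langle\Pi e,\Xi\rangle-\kappa^2|\Pi\Xi|^2$ together with (7.4), (7.5), and (7.10). This gives

$$E|\widehat\theta-\theta|^2\ge B+B^2+B\,E\Omega+E\big[T^2-2\kappa T-2\kappa+\kappa^2(\Xi^b)^2\big].\tag{7.11}$$

The last expectation is trivially at least $-3\kappa$. We need a bound proportional to $E\Omega$, however small the waste is.

To *stop a design at level $\varepsilon$* means to use the pair $(1,0)$ from the first index $i$ at which $n^{-1}\sum_{l\le i}\omega(r_l)$ would exceed $\varepsilon$. We run both designs with the same parameters, seed, and errors. The stopped design has waste at most $\min\{\Omega,\varepsilon\}$. It agrees with the original on $\{\Omega\le\varepsilon\}$, and this event is determined by the stopped data.

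Stop at level $8/d$, and let $S$ be the event that no stopping occurs. Then $P(S^c)\le d\,E\Omega/8$. Replacing $T$ by $\widetilde T=T1_S$ increases $E[T^2-2\kappa T]$ by at most $\kappa^2P(S^c)$. Stopping does not increase $E(\Xi^b)^2$.

We shall prove, for the stopped design and large $d$, that

$$E\big[\widetilde T^2-2\kappa\widetilde T-2\kappa+\kappa^2(\Xi^b)^2\big]\ge-2\kappa P(S^c)-\tfrac1{16}Ew,\qquad w:=\max\{\Omega,\varepsilon_K\}.\tag{7.12}$$

This implies (b). Indeed, in terms of the original waste, $(2\kappa+\kappa^2)P(S^c)\le\frac38B\,E\Omega$, and $\frac58B-\frac1{16}\ge\frac14$.

From now on all designs satisfy $w\le8/d$. Define $\nu\in\{0,\dots,K\}$ by $\varepsilon_{\nu+1}<w\le\varepsilon_\nu$. This index is a function of the data, so (7.8) and (7.9) may be used with $k=\nu$.

*Fourth step: A reflection identity.* Let $J$ fix the data and $N_1,\dots,N_\nu$, and map

$$b\mapsto-b,\qquad N_j\mapsto N_j-2b\quad(j>\nu).$$

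This involution preserves $u$ and the reference measure. Put

$$t=\frac{\ell-\ell\circ J}{\ell+\ell\circ J},\qquad\Delta=\zeta_\nu^b-t,\qquad\Gamma=\sum_i\psi(r_i)(\psi(r_i)-1)(v_i^b)^2.$$

The function $(1-t)\ell$ is invariant under $J$. Therefore

$$EX=E[Xt]\qquad\text{for every integrable }X\text{ with }X\circ J=-X.\tag{7.13}$$

This applies to $\widetilde T$, to $\Gamma t$, and to

$$\Xi^b+\Gamma=\sum_i\psi(r_i)v_i^b\,(y_i-\langle u,v_i\rangle).$$

From (7.9) with $F=\widetilde Tb$ we get $E[\widetilde T(\Xi^b-\zeta_\nu^b)]=P(S)$. Hence, by (7.13),

$$E[\widetilde T(\Xi^b-\Delta)]=P(S)+E\widetilde T.\tag{7.14}$$

For fixed data, $\Xi$ does not depend on $N_1,\dots,N_K$. So (7.9) with $F=\Xi^bb$ shows that $E(\Xi^b\zeta_k^b\mid\text{data})$ is the same for all $k$. By the martingale isometry,

$$E[\Xi^b\zeta_\nu^b]=E[\Xi^b\zeta_K^b]=E\Gamma.$$

On the other hand, (7.13) and $E\Xi^b=0$ give

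$$E[\Xi^bt]=E[(\Xi^b+\Gamma)t]-E[\Gamma t]=E\Gamma-E[\Gamma t^2].$$

The terms $E\Gamma$ cancel, leaving $E[\Xi^b\Delta]=E[\Gamma t^2]$. Now expand $E(\widetilde T-\kappa(\Xi^b-\Delta))^2\ge0$ and use (7.14). The left side of (7.12) is at least

$$-2\kappa P(S^c)-\kappa^2E\big[\Delta^2+2|\Gamma|t^2\big].\tag{7.15}$$

It remains to show that the last term is at most $Ew/16$ in absolute value.

*Fifth step: Moments weighted by the waste.* Fix $\alpha\in(1/4,\alpha_0)$, depending only on $p$, and put $x=dw^{2\alpha}$. Write $X\lesssim_qF$ if $E[w|X/F|^q]\le C\,Ew$. We claim that

$$\Sigma_\nu\lesssim_4w^\alpha,\qquad|M_\nu|\lesssim_4dw^\alpha,\tag{7.16}$$

$$\langle b,Vb\rangle\lesssim_2(1+x)/d,\qquad M_\nu^b\lesssim_4\sqrt{x(1+x)}.\tag{7.17}$$

Here $V$ is any data-dependent positive semidefinite matrix with $\operatorname{tr}V\le1$.

(i) *The bound on $\Sigma_\nu$.* Consider two parameter values that differ only in $N_j$, where $j\le K$. Let $E_0,E_1$ be the corresponding expectations. The two functions $\Phi$ differ by at most $2\rho_j$, and only on $[3,6\cdot2^j]$, where $\omega=1$. The Kullback–Leibler divergence of the first data law from the second is thus at most $Cd^2\varepsilon_j^{-1}E_0\Omega$.

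This divergence dominates the squared Hellinger distance. Since $w\le1$, the triangle inequality in $L^2$ gives

$$(E_1w)^{1/2}\le(E_0w)^{1/2}+\big(Cd^2\varepsilon_j^{-1}E_0w\big)^{1/2}.$$

Square this, average over the first value of $N_j$, and use (7.7). The result is

$$E[wW_j^q]\le C_qd^2\varepsilon_j^{-1}Ew.$$

For $j=K+1$ the same bound follows from $\varepsilon_K\le w\le1$.

Fix an integer $q\ge4/(\alpha_0-\alpha)$, and let $d\ge2q$. Summing over $j$ shows that $W=\max_j(\varepsilon_j/d)^{2/q}W_j$ satisfies $W\lesssim_q1$. Since $\varepsilon_{\nu+1}<w\le8/d$,

$$\Sigma_\nu\le CWd^{2/q}\sum_{j>\nu}\varepsilon_j^{\alpha_0-2/q}\le CWw^{\alpha_0-4/q}\le CWw^\alpha.$$

(ii) *The bound on $|M_\nu|$.* For fixed $k$, let primes refer to the design stopped at level $\varepsilon_k$. Then $w'\le\min\{w,\varepsilon_k\}$, and $M_k=M_k'$ on $\{\nu=k\}$.

Realize the $\xi_i$ as Brownian increments. The Burkholder–Davis–Gundy inequality, whose constant is independent of dimension, and (7.5) give

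$$E|M_k'|^4\le CE(\operatorname{tr}V_k')^2\le Cd^416^k\varepsilon_kEw.$$

On $\{\nu=k\}$ we have $4^{-p}\varepsilon_k<w\le\varepsilon_k$. Therefore

$$E\big[w1_{\{\nu=k\}}|M_k|^4(dw^\alpha)^{-4}\big]\le C\varepsilon_k^{4(\alpha_0-\alpha)}Ew.$$

Summation over $k$ completes (7.16).

(iii) *The bound on $\langle b,Vb\rangle$.* For a unit vector $a$, apply (7.8) with $\mathcal D=\mathcal D_\nu$ and $F=(a^b)^3a$. Let $m$ and $z$ be the conditional $L^4$ norms of $a^b$ and $|\zeta_\nu|$ given the data. Hölder's inequality gives

$$(d-1)m^4\le3m^2+m^3z,\qquad\text{so}\qquad m^4\le C(d^{-2}+d^{-4}z^4).$$

By diagonalization and convexity, the last bound also holds for $E(\langle b,Vb\rangle^2\mid\text{data})$. By (7.6) and (7.16), $|\zeta_\nu|\lesssim_4dw^\alpha$. The first part of (7.17) follows.

(iv) *The bound on $M_\nu^b$.* Apply (iii) to the stopped design of (ii), with $V=V_k'/(Cd^24^kw')$. Writing $x_k=d\varepsilon_k^{2\alpha}$, we get

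$$E\langle b,M_k'\rangle^4\le CE\langle b,V_k'b\rangle^2\le Cd^216^k(1+x_k)^2\varepsilon_kEw.$$

Multiplying by $\varepsilon_k/(x_k(1+x_k))^2$ gives $C\varepsilon_k^{4(\alpha_0-\alpha)}Ew$ again. Summation completes (7.17).

*Sixth step: The remainder in (7.15).* Put $Q=\langle b,V_\nu b\rangle$ and

$$Y=|M_\nu^b|+\sqrt Q+\sqrt d\,\Sigma_\nu.$$

By (7.6), $|\zeta_\nu^b|\le2Y$. We claim that

$$|t|\le C\min\{1,Y\},\qquad|\Delta|\le C\min\{Y,Y^2\}.\tag{7.18}$$

For $Y\ge1$ this follows from $|t|\le1$.

Let $Y<1$. For $0\le s\le2$, let $\varphi(s)$ be the value of $\ln\ell$ after subtracting $sb$ from $b$ and from every $N_j$ with $j>\nu$. For these $j$ we have $\rho_jD_j\ge\sqrt d$. Along the path, $D_j$ changes by at most $8/\rho_j$, which is at most $D_j/2$ if $d\ge256$. So the path stays in the interior of the supports of the $N_j$, and

$$\varphi'(0)=-\zeta_\nu^b,\qquad|\varphi''|\le Q+24d\sum_{j>\nu}(\rho_jD_j)^{-2}\le24Y^2.$$

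Consequently

$$t=\tanh\frac{\varphi(0)-\varphi(2)}2=\zeta_\nu^b+O(Y^2),$$

which proves (7.18).

By (7.5), $\operatorname{tr}V_\nu\le Cd^2w^{2\alpha_0}\le Cdx$. By (7.2), $r^2|\psi(\psi-1)|\le C\sqrt\omega$. Hence the matrix $\sum_i|\psi(\psi-1)|(r_i)v_iv_i^*$ has trace at most $Cd^2\sqrt w$. In view of (7.16) and (7.17), we may write

$$Y=Y_0\sqrt{x(1+x)},\qquad|\Gamma|=\Gamma_0\,d\sqrt w\,(1+x),\qquad Y_0\lesssim_41,\quad\Gamma_0\lesssim_21.$$

Treating $x\le1$ and $x>1$ separately, (7.18) gives

$$\Delta^2\le C(1+Y_0)^4x^2,\qquad(1+x)t^2\le C(1+Y_0)^2x.$$

Therefore

$$\kappa^2\big(\Delta^2+2|\Gamma|t^2\big)\le C\big((1+Y_0)^4+\Gamma_0^2\big)\big(w^{4\alpha}+w^{2\alpha+1/2}\big).$$

Both exponents of $w$ exceed $1$, because $\alpha>1/4$. Since $w\le8/d$, the expectation of the right side is at most $Cd^{-(2\alpha-1/2)}Ew$. For $d\ge d_0$ this is at most $Ew/16$. By (7.15), this proves (7.12) and hence (b). ∎
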